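# Is Watching the Shell Game Harder Than Being Told the Swaps?

Claude

*Autonomous unpublished manuscript*

## Abstract

Theoretical accounts of the video shell game convert the video into a sequence of swaps and then study the symmetric group $S_k$, which places the onset of hardness at five cups. That conversion is discontinuous, whereas a neural network is a continuous function of its frames. We show that the difference matters. Stacks of diagonal state-space models (SSMs) are known to track four cups from swap tokens. We prove that on freely moving cups they track three and no more: no stable stack with bounded states, of any depth or width, with or without softmax attention, keeps a margin over chance on all four-cup shuffles. With real gates, or with objects moving in three dimensions, two objects are already too many. The proofs use no complexity conjecture. Dense linear recurrences can track any number of cups, but with a linear read-out the least state dimension rises from $k-1$ to exactly $2k-\alpha(k)-1$, where $\alpha(k)$ counts the ones in the binary expansion of $k$.

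## 1 Introduction

Following one of several identical objects is a basic perceptual skill that video models find difficult. Liu & Lee (2026) isolate it in VET-Bench, a shell-game benchmark in which no frame identifies the target or announces a swap. They contrast this design with benchmarks whose overlaid arrows act as swap tokens, and they prove that tracking $k\ge5$ objects is $\mathbf{NC}^1$-complete.

Existing theory does not register that contrast. The membership proof of Liu & Lee sorts the cups in each frame lexicographically and recovers the tokens at no cost. After that, only $S_k$ matters. The sharpest results for specific architectures also start from tokens. Complex diagonal SSMs track exactly the solvable groups (Shakerinava et al., 2026), so they too handle four cups and fail at five.

Sorting, however, jumps whenever one cup passes another. Must a model that depends continuously on what it sees pay for the missing tokens? We show that it must. The relevant group becomes the fundamental group of the space of frames, which for cups on a table is the braid group.

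| Task and architecture | Swap tokens | Video (this paper) |
|---|---|---|
| 2 cups, real diagonal | possible | **impossible** |
| 3 cups, complex diagonal | possible | possible |
| 4 cups, complex diagonal | possible | **impossible** |
| 2 objects in space, complex diagonal | possible | **impossible** |
| $k$ cups, one dense layer, linear read-out | dimension $k-1$ | dimension $2k-\alpha(k)-1$ |

**Contributions.**

- We determine exactly when a diagonal stack can solve the continuous shell game. The negative cases hold at every depth and width, and also when attention is added.
- We introduce a method for such lower bounds. Each channel of a successful model is either topologically redundant or extracts a root of a nowhere-vanishing function.
- We determine the exact state dimension of a dense linear tracker with a linear read-out, and show that a quadratic read-out needs at most $k$ dimensions.

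## 2 Setup

### 2.1 Task Formulation

Fix $k\ge2$ cups, a dimension $n\in\{2,3\}$, a separation $\Delta$, and a displacement bound $d>0$ obeying the continuity constraint $2d<\Delta$ of Liu & Lee. Let $W\ge k\Delta$. A **frame** is a $k$-element subset of $[0,W]^n$ whose points are at Euclidean distance at least $\Delta$ from one another. Let $X$ be the space of frames, with the Hausdorff metric.

A pair $(F,F')$ is a **step** if it is joined by a *short path*, meaning a path in $X$ along which each cup traces a set of diameter less than $d$. Each cup of $F$ then has a unique match in $F'$ within distance $d$. A **video** is a sequence $F_0,\dots,F_T$ whose consecutive pairs are steps.

Fix a home frame $F_*$ with positions numbered $1,\dots,k$. A **shuffle** is a video with $T\ge1$ and $F_0=F_T=F_*$.

A model has one initial state for each starting position of the ball, a continuous state update, and a continuous read-out from states to probability distributions on $[k]$. Throughout, the states reached on videos starting at $F_*$ must form a bounded set.

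- The model **solves** the game if, for every start and every shuffle, it gives the ball's final position probability at least $2/3$.
- It **beats chance** if there is an $\varepsilon>0$ such that, with the ball starting at position 1, this probability is at least $1/k+\varepsilon$ for every shuffle.

### 2.2 Model Suite

**Definition 1 (Diagonal Cascade).** A diagonal cascade has channels $h^1,\dots,h^m\in\mathbb C$ with updates
$$h^j_t=a_j(F_{t-1},F_t,h^{<j}_{t-1})\,h^j_{t-1}+b_j(F_{t-1},F_t,h^{<j}_{t-1}).$$
The functions $a_j,b_j$ are continuous, and for each step they are locally Lipschitz in the state. The gates satisfy $|a_j|\le1$. The cascade is *real* if its channels and coefficients are real.

Dependence on $h^{<j}_t$ is obtained by substitution. Any continuous renderer and vision encoder can be absorbed into $a_j$ and $b_j$. The definition therefore covers stable stacks of diagonal or triangular layers, such as Mamba (Gu & Dao, 2024) and its signed and complex variants, with token-wise networks and short convolutions between layers.

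**Definition 2 (Hybrid).** A hybrid is a cascade that may also contain attention channels
$$h_t^j=\frac{\sum_{\tau\le t}e^{\langle Q(x_t),K(x_\tau)\rangle}V(x_\tau)}{\sum_{\tau\le t}e^{\langle Q(x_t),K(x_\tau)\rangle}},\qquad x_t=(F_t,h_t^{<j}).$$
Here $Q,K,V$ are continuous and locally Lipschitz in the state, and $Q,K$ take values in a real Euclidean space.

Rotary and sinusoidal position encodings are supplied by complex channels with constant gates.

**Definition 3 (Dense Layer).** A dense layer has state $h_t\in\mathbb R^m$ and update $h_t=A(F_{t-1},F_t)h_{t-1}+b(F_{t-1},F_t)$, with $A,b$ continuous. Its read-out is *linear* or *quadratic* if it is the softmax of affine or quadratic functions of the state, respectively.

## 3 Theoretical Analysis

From tokens, one real channel with gate $-1$ tracks two cups (Grazzi et al., 2025), and three complex layers track four (Shakerinava et al., 2026). Neither construction has a counterpart on video.

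**Theorem 1.**

1. *For $n=2$ and $k\in\{2,3\}$, a diagonal cascade with $k-1$ complex channels solves the game with certainty.*
2. *For $n=2$ and $k\ge4$, and for $n=3$ and $k\ge2$, no hybrid beats chance.*
3. *No real hybrid beats chance for any $k\ge2$.*

*Proof Sketch.* Part 1 is an explicit construction (Lemma 1). For the other parts, a long idle prefix removes attention (Lemma 2). On a minimal invariant set of states, a model that beats chance continuously singles out a proper subset of the cups (Lemma 4).

We then remove the channels from last to first. A channel that ever contracts can be erased by a video depending continuously on the current frame (Lemma 5). A channel that never contracts contributes at most one root $w$ of an equation $w^r=g$, where $g$ is a circle-valued function of the frame and the earlier channels (Lemma 6).

A successful model thus separates the cups by a tower of such roots. A braid relation rules this out for four cups on a table, and finiteness of the fundamental group rules it out in space (Lemma 7). Appendix A gives the complete argument. ∎

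**Why Three Cups Work and Four Do Not.** Regard the cups as the roots of a complex polynomial. The frame gives the coefficients, and tracking means following one root. The formulas of Cardano and Ferrari do this by radicals, but their radicands vanish on some legal frames, such as equilateral triangles and parallelograms.

For three cups, complex conjugation repairs the formula. For four cups, no repair exists. The braid that swaps one pair clockwise and the other pair counterclockwise moves every cup, yet every winding number available to the cascade vanishes on it.

**Comparison with Circuit Complexity.** Tracking two objects is a parity problem in any dimension, so it lies in $\mathbf{TC}^0$. Theorem 1 nevertheless separates the table from space. On a table, a swap has a direction of rotation that a phase can accumulate. In space, a clockwise swap can be deformed into a counterclockwise one.

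## 4 Tracking with Dense Transitions

One way around Theorem 1 is nonlinear feedback. A model can store a point and move it to the nearest cup in each new frame, which is the role of the coordinates in the grounded chain of thought of Liu & Lee. Another way is to keep the recurrence linear and let the channels interact. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

**Theorem 2.** *Let $n=2$ and $k\ge2$.*

1. *A dense layer with a linear read-out can solve the game in dimension $m$ if and only if $m\ge2k-\alpha(k)-1$.*
2. *With a quadratic read-out, $m=k$ suffices.*

*Proof Sketch.* Averaging a successful model gives $k$ affinely independent states for each frame, one per cup, varying continuously (Lemma 8). Such a family embeds a standard vector bundle over $X$ in $X\times\mathbb R^m$. Classical results on braid groups determine the least such $m$ (Lemma 9). A quadratic read-out can ignore signs, so it needs only one line per cup, and these lines fit in $\mathbb R^k$ (Lemma 10). See Appendix B. ∎

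With tokens, the vertices of a simplex in $\mathbb R^{k-1}$ suffice. Watching four cups therefore takes six dimensions instead of three, and watching eight takes fourteen instead of seven.

## 5 Related Work

**State Tracking from Tokens.** Merrill et al. (2024) place diagonal SSMs in $\mathbf{TC}^0$, and Grazzi et al. (2025) show what negative eigenvalues add. Shakerinava et al. (2026) characterize the groups tracked at each depth at finite precision. Our division into contracting and rotating channels follows theirs. Orbit (2026) proves that triangular stacks decide only solvable groups under boundedness and continuity assumptions. These criteria admit $S_4$, which Theorem 1 excludes for video. Shikder et al. (2026) study linear memory through compact groups and continuous read-outs. Lemma 2 adapts the vanishing-influence argument of Hahn (2020).

**Recurrent Models for the Shell Game.** Ye et al. (2026) solve VET-Bench by making attention layers recurrent. Fujii & Yamakita (2026) add reflections to a diagonal SSM and train it on five cups, supplying coordinates that are already sorted. Both study the game empirically.

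**Topology and Dynamics.** The connection between braids and polynomials with continuous coefficients, including radical extensions, is classical (Gorin & Lin, 1969; Hansen, 1989). Lemma 7 belongs to that theory, and we do not claim it as new. Lemma 6 adapts the Gottschalk–Hedlund argument for isometric cocycles (see Coronel et al., 2013).

The lower bound in Lemma 9 is due to Cohen & Handel (1978), and the upper bound is essentially due to Brown & Peterson (1978). Lemma 10 is a planar, real form of the Berry–Robbins problem solved by Atiyah (2000). Our contribution is to derive these topological objects from arbitrary successful models, and so obtain exact limits on the architectures.

## 6 Limitations and Future Work

Our results concern one fixed model on shuffles of all lengths, with continuously varying positions. They do not bound the length of a bad shuffle or the average accuracy. They also do not explain failures on short three-cup clips. On one fixed finite grid, continuity imposes no constraint and the token theory applies.

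Unbounded states, length-dependent attention temperatures, and discontinuous operations lie outside our definitions. Theorem 2 treats a single layer, and we do not claim that $k$ is optimal for quadratic read-outs. The least block size needed by deep block-diagonal stacks remains open.

## 7 Conclusion

For continuous models, watching a shuffle is harder than being told its swaps. Diagonal stacks stop at three cups on a table and cannot follow two objects in space. Dense recurrences with linear read-outs need almost twice the state. Success on symbolic permutation tasks therefore does not certify an architecture for visual tracking.

## Appendix A: Proof of Theorem 1

The space $X$ is compact and semialgebraic, so it has a finite triangulation. Baryshnikov et al. (2014) show that the configuration space of $k$ balls of radius less than $L/2k$ in a cube of side $L$ includes into that of $k$ points as a homotopy equivalence. We apply this with radius $\Delta/2$ and $L=W+\Delta$, and then forget the labels. It follows that $X$ is connected, and that $\pi_1(X)$ is the braid group $B_k$ for $n=2$ and $S_k$ for $n=3$.

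We use two further facts.

1. **Openness.** The steps form an open subset of $X\times X$, because $X$ is locally path-connected.
2. **Routes home.** Let $X_l$ be the closed star of vertex $l$ of the triangulation, and let $\psi_l$ be its barycentric coordinate. Since $X_l$ is contractible, there are paths from $F$ to $F_*$ depending continuously on $F\in X_l$. By uniform continuity, one subdivision of the time interval cuts all of them into short paths.

**Lemma 1.** *Part 1 of Theorem 1 holds.*

*Proof.* Identify the table with a subset of $\mathbb C$, and write $\operatorname{ph}z=z/|z|$. Primes denote matched positions after a step. Fix a labelling of the cups at the start, with the ball under $z_1$, and carry it along the video. We call it the true labelling. All offsets $b_j$ are zero.

For $k=2$, the gate $\operatorname{ph}\frac{z_1'-z_2'}{z_1-z_2}$ does not depend on the labelling. It maintains $h=\operatorname{ph}(z_1-z_2)$, which identifies the ball.

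For $k=3$, put $\omega=e^{2\pi i/3}$ and
$$u=z_1+\omega z_2+\omega^2z_3,\qquad v=z_1+\omega^2z_2+\omega z_3,\qquad D=u^3-v^3.$$
The quantity $D$ is a nonzero constant times $\prod_{p<q}(z_p-z_q)$. Each ratio $(z_p'-z_q')/(z_p-z_q)$ is within $2d/\Delta<1$ of $1$. Hence
$$a_1=\exp\Big(\frac i3\sum_{p<q}\operatorname{Arg}\frac{z_p'-z_q'}{z_p-z_q}\Big)$$
is continuous and independent of the labelling. It maintains $(h^1)^3=\operatorname{ph}D$ for the true labelling. So $h^1$ and the frame determine that labelling up to a cyclic shift.

Whenever $w^3=\operatorname{ph}D$, define $f(z,w)=u-w^2\bar v$. This never vanishes. Indeed, $u=w^2\bar v$ would give $u^3/D=\overline{v^3/D}$, and then $1=u^3/D-v^3/D$ would be purely imaginary. The shift $(z_1,z_2,z_3)\mapsto(z_3,z_1,z_2)$ multiplies both $u$ and $\bar v$, and hence $f$, by $\omega$.

Let $\chi(x)=\max(0,1-2|x|)$ and set
$$a_2=\sum_{w^6=(\operatorname{ph}D)^2}\chi(h^1-w)\,\operatorname{ph}\frac{f(z',a_1w)}{f(z,w)}.$$
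In each term, $z$ is any labelling with $\operatorname{ph}D(z)=w^3$. The choice cancels in the ratio. The six values of $w$ are at least $1$ apart, so at most one term is nonzero. Thus $|a_2|\le1$, and $a_2$ is continuous and Lipschitz in $h^1$.

This gate maintains $h^2=\operatorname{ph}f(z,h^1)$ for the true labelling, which distinguishes the three cyclic shifts.

In both cases finitely many states occur at $F_*$, and each determines the ball. A continuous read-out interpolates the correct answers. ∎

**Lemma 2.** *If a hybrid beats chance, so does a diagonal cascade. The cascade is real if the hybrid is.*

*Proof.* Start with the ball at position 1 and repeat $F_*$ for $N$ steps. The states are bounded. Along a subsequence, $h_N$ therefore converges to some $h_\infty$, and the empirical distribution of $(F_*,h_\tau)_{\tau\le N}$ converges weakly to some $\mu$.

Fix a continuation of the video. Divide the numerator and denominator of each attention channel by $N$. By induction on time and channel, the states along the continuation converge to those of the model that starts at $h_\infty$ and replaces attention by
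$$h_t^j=\frac{\int e^{\langle Q(x_t),K\rangle}V\,d\mu}{\int e^{\langle Q(x_t),K\rangle}\,d\mu}.$$
This is a diagonal channel with gate zero. The state bound and the probability bound $1/k+\varepsilon$ pass to the limit. ∎

We now consider compact metric spaces $Z$ equipped with a continuous frame map $Z\to X$. A *map over $X$* is a continuous map that preserves frames. For a continuous $g:Z\to S^1$ and an integer $r\ge1$, the corresponding **radical extension** is
$$Z(g^{1/r})=\{(z,w)\in Z\times S^1:w^r=g(z)\}.$$

Call $Z$ **0-resolvable** if one can continuously assign to each point a nonempty proper subset of the cups in its frame. Call it **$(s+1)$-resolvable** if some radical extension is $s$-resolvable.

If there is a map $Z'\to Z$ over $X$ and $Z$ is $s$-resolvable, then so is $Z'$. This follows by composing with the map and inducting on $s$.

For compact $Z\subset X\times\mathbb C^j$, define its thickening
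$$Z^\delta=\{(F,h):|h-h'|\le\delta\text{ for some }(F,h')\in Z\}.$$

**Lemma 3.** *If $Z$ is $s$-resolvable, so is $Z^\delta$ for some $\delta>0$.*

*Proof.* Let $s=0$. Distinct nonempty subsets of a frame are at Hausdorff distance at least $\Delta$. By uniform continuity, for small $\delta$, points of $Z$ with the same frame and with states within $2\delta$ receive the same subset. Give $(F,h)\in Z^\delta$ the subset of any $(F,h')\in Z$ within $\delta$. This assignment is well defined and has a compact graph, so it is continuous.

Let $s>0$, and suppose that $Z_1=Z(g^{1/r})\subset X\times\mathbb C^{j+1}$ is $(s-1)$-resolvable. By induction, so is some $Z_1^\eta$. Extend $g$ to a circle-valued function near $Z$, using the Tietze theorem and normalizing. For small $\delta$, uniform continuity gives $Z^\delta(g^{1/r})\subset Z_1^\eta$, which proves the claim. ∎

Fix a diagonal cascade that beats chance. Its first $j$ channels evolve independently of the rest. Call a subset of $X\times\mathbb C^j$ *invariant* if no step leads out of it, and *minimal* if it is minimal among nonempty compact invariant sets. By openness and continuity, closures of invariant sets are invariant. Hence every forward orbit in a minimal set is dense.

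**Lemma 4.** *Some minimal set $Y_m\subset X\times\mathbb C^m$ is 0-resolvable.*

*Proof.* Let $R$ be the closure of the set of triples (frame, state, ball's cup) reached with the ball starting at position 1. It is compact and invariant. By Zorn's lemma, its projection to $X\times\mathbb C^m$ contains a minimal set $Y_m$. For $y\in Y_m$, let $P(y)=\{p:(y,p)\in R\}$, which is nonempty.

We show that $P(y)$ is proper. Fix a video of positive length from the frame of $y$ to $F_*$, and let $h'$ be the state it produces from $y$. For $p\in P(y)$, take reached triples converging to $(y,p)$. By openness, the same subsequent frames eventually complete their videos to shuffles. In the limit, the read-out of $h'$ gives probability at least $1/k+\varepsilon$ to the final position of $p$. This cannot hold for all $k$ cups.

The function $|P(y)|$ is upper semicontinuous and does not decrease along steps. The set where it is largest is thus closed and invariant, so it is all of $Y_m$. A closed graph and constant cardinality make $P$ continuous, since cups stay $\Delta$ apart. ∎

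Let $Y_j$ be the projection of $Y_m$ to $X\times\mathbb C^j$. Each $Y_j$ is minimal, since a smaller closed invariant set would pull back to one in $Y_m$. Any two frames are joined by a video, so $Y_0=X$.

**Lemma 5.** *Suppose that $|a_j|<1$ for some point of $Y_{j-1}$ and some step from its frame. Then for every $\delta>0$ there is a map $Y_{j-1}\to Y_j^\delta$ over $X$.*

*Proof.* Let $Y_*$ be the part of $Y_{j-1}$ with frame $F_*$. For a shuffle $w$, let $\lambda_w(y)\le1$ be the modulus of the product of the gates $a_j$ along $w$, starting from $y\in Y_*$.

*One shuffle contracts from every state.* Each $y\in Y_*$ has a shuffle with $\lambda_w(y)<1$: approach the contracting point using the dense orbit, take the contracting step, and return home. By compactness, there are shuffles $w_1,\dots,w_N$ and $\theta<1$ such that $\min_i\lambda_{w_i}\le\theta$ on $Y_*$.

Concatenate $M$ blocks drawn independently and uniformly from these shuffles. For a fixed $y$, the probability that no block contributes a factor at most $\theta$ is at most $(1-1/N)^M$.

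Only finitely many different steps occur. So there is a constant $C$ such that two runs on the same concatenation, both starting in $Y_*$, satisfy
$$|h^i_t-\tilde h^i_t|\le|h^i_{t-1}-\tilde h^i_{t-1}|+C\sum_{l<i}|h^l_{t-1}-\tilde h^l_{t-1}|\qquad(i<j).$$
The matrix of this recursion is unipotent, so distances grow by a factor at most polynomial in $M$. Each $\lambda_{w_i}$ is Lipschitz. Consequently $Y_*$ has a net of size polynomial in $M$ such that, on every concatenation, the block factors of each point are within $(1-\theta)/2$ of those of its nearest net point.

For large $M$, a union bound gives one concatenation that works for the whole net. It has $\lambda\le(1+\theta)/2$ on all of $Y_*$. Repeating it gives, for any $\eta>0$, a shuffle $v$ with $\lambda_v\le\eta$ on $Y_*$.

*The shuffle can be inserted continuously.* Put $\varphi_l=\min(1,(\dim X+1)\psi_l)$. At every frame, some $\varphi_l$ equals $1$. For $F\in X_l$, let $c_l(F,\cdot):[0,T_l]\to X$ follow the route home and then $v$, taking one short path per unit of time. Consider the video
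$$c_l\big(F,\min(t,\varphi_l(F)T_l)\big),\qquad t=0,\dots,T_l,$$
followed by its reverse. For $F\notin X_l$, use the constant video of the same length. Concatenating over $l$ gives a video $\gamma(F)$ from $F$ to $F$. It has fixed length, is continuous in $F$, and contains a complete copy of $v$.

Running $\gamma(F)$ from each state with frame $F$ defines a self-map of $Y_{j-1}\times\mathbb C$ over $X$. It has the form
$$\Phi(y,h)=(\Phi_0(y),\,A(y)h+B(y)),\qquad|A(y)|\le\eta,$$
and it preserves $Y_j$. Each $y$ has some $(y,h)\in Y_j$ with $|h|\le H$, where $H>0$ bounds the states. Hence $\Phi(y,0)\in Y_j^{H\eta}$. Take $\eta=\delta/H$. ∎

**Lemma 6.** *Suppose that $|a_j|=1$ for all steps from $Y_{j-1}$. Then either there is a map $Y_{j-1}\to Y_j$ over $X$, or $Y_j$ is homeomorphic over $X$ to a radical extension of $Y_{j-1}$. For a real cascade the first alternative holds.*

*Proof.* Let $E_y=\{h:(y,h)\in Y_j\}$. Let $c(y)$ and $\rho(y)$ be the centre and radius of its unique smallest enclosing disc.

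A step $y\to y'$ maps $E_y$ isometrically into $E_{y'}$, so $\rho$ does not decrease. It is also upper semicontinuous, because $Y_j$ is compact. Its maximum set is therefore closed and invariant, so $\rho$ is constant. Uniqueness of the smallest disc now gives $c(y')=a_jc(y)+b_j$.

The centre is continuous. Let $y_\nu\to y$, and pass to a subsequence along which $c(y_\nu)\to c'$ and $E_{y_\nu}\to E\subset E_y$ in the Hausdorff metric. The set $E$ has enclosing radius $\rho$ and lies in the discs of that radius about both $c'$ and $c(y)$. Hence $c'=c(y)$.

Each step multiplies $h-c(y)$ by $a_j$. Its modulus is thus continuous and invariant, so it is constant on $Y_j$ and equals $\rho$. If $\rho=0$, use the map $y\mapsto(y,c(y))$. In the real case $E_y=\{c(y)\pm\rho\}$, and we use $y\mapsto(y,c(y)+\rho)$.

Otherwise, the coordinate $w=(h-c(y))/\rho$ identifies $Y_j$ with a subset of $Y_{j-1}\times S^1$. Rotations of $w$ commute with steps. So each rotated copy of $Y_j$ is minimal, and it either equals $Y_j$ or is disjoint from it. Every fibre is therefore a coset of the closed subgroup $\Gamma\le S^1$ that preserves $Y_j$.

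If $\Gamma=S^1$, use $y\mapsto(y,1)$. If $\Gamma$ has finite order $r$, then $g(y)=w^r$ is well defined. It has a compact graph, so it is continuous, and $Y_j=Y_{j-1}(g^{1/r})$. ∎

**Lemma 7.** *The space $X$ is never 0-resolvable. If $n=3$, or if $n=2$ and $k\ge4$, it is not $s$-resolvable for any $s$.*

*Proof.* A resolving tower $Z_s\to\dots\to Z_0=X$ consists of finite coverings, with $Z_{i+1}=Z_i(g_i^{1/r_i})$. Choose compatible base points. Their fundamental groups $G_i$ are finite-index subgroups of $\pi_1(X)$.

The winding number of $g_i$ is a homomorphism $\phi_i:G_i\to\mathbb Z$, and $G_{i+1}=\phi_i^{-1}(r_i\mathbb Z)$ contains its kernel. Loops in $G_s$ preserve a nonempty proper subset of the cups. It therefore suffices to show that $G_s$ acts transitively. This is clear for $s=0$.

If $n=3$, then $G_0$ is finite, so every $\phi_i$ vanishes and $G_s=S_k$.

Let $n=2$ and $k\ge4$. In the standard generators of $B_k$, put $x=\sigma_3\sigma_1^{-1}$ and $y=\sigma_2x\sigma_2^{-1}$. The element $\sigma_1$ commutes with $x$, and the braid relations give
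$$\sigma_1y\sigma_1^{-1}=\sigma_1(\sigma_2\sigma_3\sigma_2^{-1})\sigma_1^{-1}\sigma_2^{-1}=\sigma_1\sigma_3^{-1}\sigma_2\sigma_3\sigma_1^{-1}\sigma_2^{-1}=x^{-1}y.$$
Thus $\sigma_1^ey\sigma_1^{-e}=x^{-e}y$ for every $e\ge1$.

Let $N$ be the normal closure of $x$, and suppose $N\subset G_i$. Conjugate $x,y,\sigma_1$ by any one braid to obtain $x',y',\sigma'$. Then $x',y'\in G_i$, and $\sigma'^e\in G_i$ for some $e\ge1$ because the index is finite. Applying $\phi_i$ to the conjugated relation gives $e\,\phi_i(x')=0$. Hence $N\subset\ker\phi_i\subset G_{i+1}$.

By induction $N\subset G_s$. The image of $N$ in $S_k$ contains every product of two disjoint transpositions, so it is transitive. ∎

*Proof of Theorem 1.* Part 1 is Lemma 1. Suppose that a hybrid beats chance. By Lemma 2 we may take it to be a diagonal cascade, and by Lemma 4 the set $Y_m$ is 0-resolvable.

Assume that $Y_j$ is $s$-resolvable. In the contracting case, Lemmas 3 and 5 show that $Y_{j-1}$ is $s$-resolvable. In the other case, Lemma 6 shows that it is $s$- or $(s+1)$-resolvable, and $s$-resolvable if the cascade is real.

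So $X=Y_0$ is $s$-resolvable for some $s$, with $s=0$ in the real case. Lemma 7 gives parts 2 and 3. ∎

## Appendix B: Proof of Theorem 2

Here $n=2$. Let $\zeta$ be the rank-$(k-1)$ vector bundle over $X$ whose fibre $\zeta_F$ consists of the functions $F\to\mathbb R$ with sum zero.

**Lemma 8.** *A dense layer of dimension $m$ with a linear read-out can solve the game if and only if $\zeta$ embeds as a subbundle of $X\times\mathbb R^m$.*

*Proof.* An embedding can be made isometric by polar decomposition. Write it as $J_F:\zeta_F\to\mathbb R^m$. Take $A=J_{F'}\Pi J_F^*$ and $b=0$, where $\Pi$ is induced by the matching. The state remains $J_F(\mathbf 1_{\rm ball}-1/k)$, and a large multiple of $J_{F_*}^*h$ supplies the logits.

Conversely, suppose that a layer solves the game. Let $C_i$ be the closed convex hull of the states reached after shuffles that leave the ball at $i$. The condition that a softmax of affine logits gives $i$ probability at least $2/3$ is closed and convex. The sets $C_i$ are therefore disjoint, nonempty and compact.

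A shuffle with permutation $\pi$ acts affinely on the affine hull of $\bigcup_iC_i$ and maps $C_i$ into $C_{\pi(i)}$. These maps are uniformly bounded, since they are bounded on an affine basis. The closure of the set of pairs (affine map, permutation) is thus a compact semigroup $\mathcal S$.

Every compact semigroup has an idempotent $e$ such that $G=e\mathcal Se$ is a compact group (Numakura, 1952). The permutation of $e$ is trivial, so $G$ maps onto $S_k$.

Fix $p\in C_1$, and let $q_i$ be the Haar average of $g(p)$ over the elements $g\in G$ with $\pi_g(1)=i$. Then $q_i\in C_i$ and $g(q_i)=q_{\pi_g(i)}$. In particular, for every shuffle $w$,
$$e\,w(q_i)=ewe(q_i)=q_{\pi_w(i)}.\tag{1}$$

The affine relations among the $q_i$ form an $S_k$-invariant subspace of the irreducible sum-zero representation. This subspace is proper because $q_1\ne q_2$. Hence the $q_i$ are affinely independent.

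For $F\in X_l$, let $\gamma_l(F)$ be the video from $F_*$ to $F$ that reverses the route home. For a cup $z\in F$, let $i_l$ be the position that this video carries to $z$. Define
$$s(F,z)=\sum_l\psi_l(F)\,\gamma_l(F)(q_{i_l}).$$
This is continuous in $(F,z)$. Fix a video $r$ from $F$ to $F_*$. By (1), applying $r$ and then $e$ sends the $k$ points $s(F,z)$ to the $k$ points $q_i$. They are therefore affinely independent, and $\lambda\mapsto\sum_z\lambda(z)s(F,z)$ embeds $\zeta$. ∎

**Lemma 9.** *Put $c=k-\alpha(k)$. The bundle $\zeta$ embeds in $X\times\mathbb R^m$ if and only if $m\ge k-1+c$.*

*Proof.* We use three published facts.

- The space $X$ has the homotopy type of a finite complex of dimension $k-1$, and $H^i(X;\mathbb F_2)=0$ for $i>c$ (Fuks, 1970).
- The dual Stiefel–Whitney class $\bar w_c(\zeta\oplus\mathbb R)$ is nonzero (Cohen & Handel, 1978).
- A rank-$r$ bundle over a finite complex of dimension at most $2r-3$ has a nowhere-zero section if its stable cohomotopy Euler class vanishes (Crabb, 1980).

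By the second fact, a complement of $\zeta$ in a trivial bundle has rank at least $c$. This is the lower bound.

For the upper bound, let $r$ be the odd member of $\{c,c+1\}$. Isometric embeddings in $X\times\mathbb R^{k-1+r}$ are sections of a bundle with fibre $O(k-1+r)/O(r)$. This fibre is $(r-1)$-connected, and its homotopy groups in degrees at most $k-2$ are finite 2-groups. For $k=2,3$ this is immediate, as the fibre is $S^1$ or $SO(3)$. For $k\ge4$ it follows from Serre's mod-$\mathcal C$ Hurewicz theorem, because the reduced $\mathbb Z[1/2]$-homology vanishes below degree $\min(2r+1,k-2+r)\ge k-1$.

The group $\pi_1(X)$ acts on these 2-groups through $\pi_0O(k-1)=\mathbb Z/2$. They therefore have filtrations with trivial $\mathbb F_2$ quotients. All obstructions lie in degrees greater than $c$, so they vanish. Thus $\zeta\oplus\eta$ is trivial for some $\eta$ of rank $r$. If $c$ is odd, we are done.

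If $c$ is even, then $r=c+1$ and $k\ge4$. Also $c\ge\lfloor k/2\rfloor+\lfloor k/4\rfloor\ge k/2$, so $k-1\le2r-3$.

The stable Euler class $\gamma$ of $\eta$ lies in a group filtered by subquotients of $H^{r+i}(X;\pi_i^s)$, $i\ge0$, with coefficients twisted by orientation. These groups are finite of odd order, by the first fact and the coefficient exact sequences.

The antipodal map of $\eta$ fixes $\gamma$, because it fixes the zero section. Since $r$ is odd and the base is a finite connected complex, this map acts as $-1$ plus a nilpotent operator. So a power of $2$ kills $\gamma$, and $\gamma=0$.

Hence $\eta=\eta'\oplus\mathbb R$. The bundle $\zeta\oplus\eta'$ is stably trivial, and its rank $k-1+c$ exceeds $k-1$, so it is trivial. ∎

**Lemma 10.** *A dense layer of dimension $k$ with a quadratic read-out solves the game.*

*Proof.* Label the cups $z_1,\dots,z_k\in\mathbb C$. Choose square roots $\beta_i$ of $\prod_{j\ne i}(z_i-z_j)$, and put $M_{il}=z_i^l/\beta_i$ for $0\le l<k$.

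By Lagrange interpolation, $(M^\top M)_{ll'}$ is the complete symmetric polynomial of degree $l+l'-k+1$, which is zero when that degree is negative. Thus $M^\top M=JT$, where $J$ is the reversal matrix and $T$ is a unipotent upper triangular Toeplitz matrix depending only on the frame.

Define $U=T^{-1/2}$ by the finite binomial series. It is Toeplitz, so $U^\top J=JU$ and $U^\top JTU=J$. Fix a complex matrix $S$ with $S^\top JS=I$. Then $Q=MUS$ satisfies $Q^\top Q=I$.

The real part $P$ of $Q$ is invertible, because $P^\top P=I+(\operatorname{Im}Q)^\top\operatorname{Im}Q$. Hence $O=P(P^\top P)^{-1/2}$ is real orthogonal. Changing the labels or the square roots only permutes its rows $o_i$ and changes their signs.

Across a step, multiply each $\beta_i$ by the principal square roots of the ratios $(z_i'-z_j')/(z_i-z_j)$, and let $O'$ be the resulting matrix. The transition $A=O'^\top O$ is independent of all choices, is continuous, and maps $o_i$ to $o_i'$. With $b=0$, the state remains $\pm o_{\rm ball}$. At $F_*$, a large multiple of $\langle o_i,h\rangle^2$ supplies the logits. ∎

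*Proof of Theorem 2.* Lemmas 8 and 9 give part 1, since $k-1+c=2k-\alpha(k)-1$. Lemma 10 gives part 2. ∎
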